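# A Short Convergence Proof for Merit Function Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Diouane's stationarity theorem for evolution strategies with a merit function and a restoration phase. A rejected step yields one inequality, $f^\circ+\bar\delta g^\circ\ge0$, for every refining direction in the closed Clarke cone. The density hypothesis forces every direction in the conclusion of the theorem to be itself refining, up to scaling, and this finishes the proof. The argument does not depend on the number of restorations, and it replaces a nonempty interior assumption by nonemptiness. We keep a condition on the step lengths that the original proof uses, and show that the theorem is false without it.

## 1 Introduction

Consider the problem

$$
\min f(x)\quad\text{s.t.}\quad x\in\Omega=\Omega_{\rm r}\cap\Omega_{\rm nr},\qquad \Omega_{\rm r}=\{x\in\mathbb R^n: c_i(x)\le0,\ i=1,\dots,r\}, \tag{1}
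$$

with $f$ and the $c_i$ locally Lipschitz. An algorithm may visit points outside the relaxable set $\Omega_{\rm r}$, but its iterates must stay in the unrelaxable set $\Omega_{\rm nr}\subseteq\mathbb R^n$.

An evolution strategy (ES) samples points around the current iterate and averages the best ones. Diouane, Gratton and Vicente made such methods globally convergent by imposing sufficient decrease [12] on the average, first without constraints [6] and then with unrelaxable ones [7]. In direct search, relaxable constraints were treated by Audet and Dennis with a progressive barrier [3], and by Gratton and Vicente with a merit function and a restoration phase [10].

Diouane [5] carried the approach of [10] over to ES. His main result, [5, Theorem 4.5], gives Clarke stationarity for (1) when the refining directions are dense in a suitable set. (Statement numbers refer to the 2018 arXiv version.) The analysis makes two separate limit computations along hypertangent directions, one for feasibility and one for optimality. It refers to [10] for the passage to the whole Clarke cone, and it distinguishes three behaviors of the restoration phase. These two papers are the closest earlier work. The survey [8] describes the standard technique, and the recent analysis [1] also works with hypertangent refining directions.

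Our proof rests on two observations.

1. A rejected step gives $f^\circ(x_*;d)+\bar\delta g^\circ(x_*;d)\ge0$ directly, where $g$ measures infeasibility and $\bar\delta$ is the penalty parameter. This needs no sign condition on $g^\circ$ and no information on the rest of the run. It also holds on the boundary of the Clarke cone.
2. The refining directions form a closed set. Under the density hypothesis, this set contains every unit vector for which the theorem makes a claim, so no further limit of derivatives is needed.

The tools are classical, and our contribution is the shorter route through them. The Lipschitz estimate for difference quotients and the extension of derivatives to the Clarke cone follow Audet and Dennis [2]. The convexity facts are those of [4, Chapter 2] and [13, Theorem 6.1]. Applying a stationarity argument to a penalty function as a whole is an idea used by Fasano, Liuzzi, Lucidi and Rinaldi [9]. Everything we need is proved below.

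One hypothesis requires comment. We assume the step-length condition (4). It is stated in [5, Theorem 4.3] and used in the proofs of [5, Theorems 4.2 and 4.4], but it is not repeated in the statement of [5, Theorem 4.5]. That theorem is false without it. With this condition understood, we prove the theorem in full and under weaker assumptions.

Section 2 describes the method, Section 3 contains the proof, and Section 4 concludes. The Appendix, which the proof does not use, gives the counterexample just mentioned and corrects a supplementary claim of [5] about infinitely many restorations.

## 2 A merit function ES for general constraints

Let $g\ge0$ be a violation function that vanishes exactly on $\Omega_{\rm r}$, such as $g=\sum_i\max(c_i,0)$. For a fixed $\bar\delta>0$, the merit function is $M=f+\bar\delta g$ on $\Omega_{\rm nr}$ and $M=+\infty$ elsewhere. Fix $C>1$, $0<\beta_1\le\beta_2<1$, and a positive nondecreasing function $\rho$ with $\rho(\sigma)/\sigma\to0$ as $\sigma\downarrow0$.

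At iteration $k$, the method has a point $x_k\in\Omega_{\rm nr}$ and a step size $\sigma_k>0$. It generates $\lambda$ offspring $x_k+\sigma_k\tilde d_k^i$ and ranks them, by $M$ in the Main phase and by $g$ in the Restoration phase. Points outside $\Omega_{\rm nr}$ come last. A convex combination of the best $\mu$ offspring gives the trial point

$$
z_k=x_k+\sigma_ka_k,\qquad a_k=\sum_{i=1}^\mu\omega_k^i\tilde d_k^i .
$$

Our results hold for each run, however the directions and weights are produced. The trial point is submitted to two tests:

$$
z_k\in\Omega_{\rm nr},\qquad g(z_k)<g(x_k)-\rho(\sigma_k),\qquad g(x_k)>C\rho(\sigma_k); \tag{G}
$$

$$
M(z_k)<M(x_k)-\rho(\sigma_k). \tag{M}
$$

**Algorithm 1** ([5, Algorithms 2 and 3]). Start in Main.

- *Main.* If (G) holds and $M(z_k)\ge M(x_k)$, enter Restoration with the same point and step size. Otherwise the iteration is successful if (G) or (M) holds, and unsuccessful if both fail.
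- *Restoration.* The iteration is successful if (G) holds, and unsuccessful otherwise. An unsuccessful iteration with $M(z_k)<M(x_k)$ is an *exit*, after which the method returns to Main.
- *Update.* After a success, $x_{k+1}=z_k$ and $\sigma_{k+1}\ge\sigma_k$. After an unsuccessful iteration, $x_{k+1}=x_k$ and $\sigma_{k+1}\in[\beta_1\sigma_k,\beta_2\sigma_k]$.

We count an entry into Restoration as an iteration, which only changes the indexing of [5]. The update at an exit is left implicit in [5], and Section 3 does not depend on it.

## 3 Global convergence

A *refining subsequence* is an infinite set $K$ of unsuccessful iterations, none of them an exit, along which $\sigma_k\to0$. This includes the refining subsequences of [5, Section 4], which are taken from Main. In either phase,

$$
\text{both (G) and (M) fail at every } k\in K. \tag{2}
$$

The stationarity proof uses nothing else about the acceptance rules. The first lemma serves only to show that such subsequences exist.

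**Lemma 3.1.** *Let $f$ be bounded below, and let Restoration be entered finitely often, the last call possibly never ending. Then a refining subsequence exists. If the iterates are bounded, it can be chosen so that $\{x_k\}_K$ converges.*

**Proof.** The run eventually stays in one phase. Suppose there is no refining subsequence. Then $\sigma_k\ge\epsilon$ at all late unsuccessful iterations, for some $\epsilon>0$. Only unsuccessful iterations reduce the step size, and the late ones leave it at least $\beta_1\epsilon$. Hence $\bar\sigma=\inf_k\sigma_k>0$.

If the final phase is Main, then $M(x_k)$ is eventually nonincreasing, because a trial point that passes (G) without lowering $M$ triggers Restoration. Since $M$ is bounded below and each success by (M) lowers it by at least $\rho(\bar\sigma)$, there are finitely many such successes.

Thus, in either final phase, every late success satisfies (G) and lowers $g$ by at least $\rho(\bar\sigma)$. As $g\ge0$, all late iterations are unsuccessful. Then $\sigma_k\to0$, a contradiction. The last assertion follows by compactness. ∎

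Now fix $x_*\in\Omega_{\rm nr}$.

**Definition 3.1.** The *hypertangent cone* $T^{\rm H}$ consists of the vectors $d$ such that $y+tw\in\Omega_{\rm nr}$ whenever $y\in\Omega_{\rm nr}$, $t>0$, and $(y,t,w)$ is close enough to $(x_*,0,d)$. Its closure is the *Clarke cone* $T^{\rm CL}$.

By its definition, $T^{\rm H}$ is open and invariant under positive scaling. For a function $h$ that is $L$-Lipschitz near $x_*$, the Clarke–Jahn derivative [4, 11] along $d\in T^{\rm H}$ is

$$
h^\circ(d)=h^\circ(x_*;d)=\limsup_{y\to x_*,\ y\in\Omega_{\rm nr},\ t\downarrow0}q_h(y,t,d),\qquad q_h(y,t,w)=\frac{h(y+tw)-h(y)}{t}.
$$

For $w,w'$ in a bounded set, $y$ near $x_*$ and $t$ small, we have

$$
|q_h(y,t,w)-q_h(y,t,w')|\le L\|w-w'\|. \tag{3}
$$

So $h^\circ$ is finite and $L$-Lipschitz on $T^{\rm H}$. As in [2, 5], it is extended to $T^{\rm CL}$ by continuity. It is positively homogeneous.

**Lemma 3.2.** *Let $h$ be Lipschitz near $x_*$, and let $v\in T^{\rm CL}$.*

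*(a) If $y_k\to x_*$ in $\Omega_{\rm nr}$, $0<t_k\to0$ and $w_k\to v$, then $\limsup_k q_h(y_k,t_k,w_k)\le h^\circ(v)$.*

*(b) If $e\in T^{\rm H}$, then $v+e\in T^{\rm H}$ and $h^\circ(v+e)\le h^\circ(v)+h^\circ(e)$.*

**Proof.** (a) By (3), the upper limit is at most $h^\circ(d)+L\|v-d\|$ for each $d\in T^{\rm H}$. Let $d\to v$.

(b) First take $u\in T^{\rm H}$. For $y\in\Omega_{\rm nr}$ near $x_*$ and $t$ small, $y+tu$ is again a point of $\Omega_{\rm nr}$ near $x_*$. Hence $y+tu+tw\in\Omega_{\rm nr}$ for all $w$ near $e$, which gives $u+e\in T^{\rm H}$. The identity

$$
q_h(y,t,u+e)=q_h(y,t,u)+q_h(y+tu,t,e)
$$

gives $h^\circ(u+e)\le h^\circ(u)+h^\circ(e)$. Apply both facts to $v+e=u+(e+v-u)$, with $u\in T^{\rm H}$ so close to $v$ that $e+v-u\in T^{\rm H}$, and let $u\to v$. ∎

Let $K$ be a refining subsequence along which $x_k\to x_*$, and put $t_k=\sigma_k\|a_k\|$. The step-length condition of [5, Theorem 4.3] is

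$$
0<t_k\to0\qquad\text{and}\qquad\rho(\sigma_k)/t_k\to0\qquad(k\in K). \tag{4}
$$

It holds, for instance, if $\|a_k\|$ is bounded above and away from zero. Write $z_k=x_k+t_kw_k$ with $w_k=a_k/\|a_k\|$. The set $R$ of *refining directions* consists of the limit points of $w_k$ over those $k\in K$ for which $z_k\in\Omega_{\rm nr}$. Like the set of limit points of any sequence, $R$ is closed.

**Theorem 3.1.** *Let $K$ be a refining subsequence that satisfies (4) and has limit $x_*\in\Omega_{\rm nr}$. Let $g$ be Lipschitz near $x_*$, and let $d\in R\cap T^{\rm CL}$.*

*(a) Either $g(x_*)=0$ or $g^\circ(d)\ge0$.*

*(b) If $f$ is also Lipschitz near $x_*$, then $f^\circ(d)+\bar\delta g^\circ(d)\ge0$.*

**Proof.** Pass to a subsequence of $K$ on which $z_k\in\Omega_{\rm nr}$ and $w_k\to d$. If $g(x_*)>0$, then $g(x_k)>C\rho(\sigma_k)$ for large $k$, so the failure of (G) in (2) reads

$$
q_g(x_k,t_k,w_k)\ge-\rho(\sigma_k)/t_k .
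$$

Whatever the value of $g(x_*)$, the failure of (M) reads

$$
q_f(x_k,t_k,w_k)+\bar\delta\,q_g(x_k,t_k,w_k)\ge-\rho(\sigma_k)/t_k .
$$

The right-hand sides tend to zero by (4). Take upper limits and apply Lemma 3.2(a) to each quotient. ∎

The main theorem is stated in terms of the set

$$
T(x_*)=\{d\in T^{\rm H}:\ \|d\|=1,\ g^\circ(d)\le0\}.
$$

**Theorem 3.2.** *Let $K$ be a refining subsequence that satisfies (4) and has limit $x_*\in\Omega_{\rm nr}$. Let $g$ be Lipschitz near $x_*$. Suppose that the refining directions are dense in $T(x_*)$, that is, $T(x_*)\subseteq\overline R$.*

*(a) Either $x_*\in\Omega$, or $g^\circ(x_*;v)\ge0$ for all $v\in T^{\rm CL}$.*

*(b) If $f$ is also Lipschitz near $x_*$ and $T(x_*)\neq\emptyset$, then*

$$
f^\circ(x_*;v)\ge0\qquad\text{for all }v\in T^{\rm CL}\text{ with }g^\circ(x_*;v)\le0. \tag{5}
$$

**Proof.** Since $R$ is closed, it contains $T(x_*)$ and its closure.

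(a) If $g^\circ$ is negative somewhere on $T^{\rm CL}$, then by continuity and homogeneity it is negative at a unit vector $d\in T^{\rm H}$. Then $d\in T(x_*)\subseteq R$, and Theorem 3.1(a) gives $g(x_*)=0$.

(b) By homogeneity we may assume $\|v\|=1$. Choose $e\in T(x_*)$. For $0<\epsilon<1$, the vector $v+\epsilon e$ is nonzero, and Lemma 3.2(b) with $h=g$ shows that

$$
\frac{v+\epsilon e}{\|v+\epsilon e\|}\in T(x_*).
$$

Letting $\epsilon\to0$ gives $v\in R$. By Theorem 3.1(b), $f^\circ(v)\ge-\bar\delta g^\circ(v)\ge0$. ∎

Property (5) is what [5] calls Clarke stationarity for (1). Thus Theorem 3.2(b) contains [5, Theorem 4.5]. It asks only that $T(x_*)$ be nonempty, and it needs neither a lower bound on $f$ nor a bound on the number of restorations. The other convergence results of [5] are recovered as follows, with (4) understood in the statements about derivatives.

| Statement in [5] | Follows from |
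|---|---|
| Lemma 4.1, Theorems 4.1 and A.1(i) | Lemma 3.1 |
| Theorems 4.2, A.1(ii) and A.2(ii) | Theorem 3.1(a) |
| Theorem 4.3 | Theorem 3.2(a) |
| Theorems 4.4 and A.1(iii); A.2(iii) with exits excluded | Theorem 3.1(b) |
| Theorems 4.5 and A.1(iv); A.2(iv) with exits excluded | Theorem 3.2(b) |

Part (a) of each theorem uses only the failure of (G), so it remains valid when $K$ contains exits. Section A.2 shows that part (b) does not, and that the one remaining claim, [5, Theorem A.2(i)], is false as stated.

## 4 Conclusion

The stationarity theorem for the merit function ES follows from the failure of the merit test, the subadditivity of $g^\circ$, and the closedness of the set of refining directions. The behavior of the restoration phase matters only for the existence of a refining subsequence. As in [5], density of the refining directions and condition (4) are assumptions on the run. We do not verify them for any particular sampling rule.

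## A Appendix

The examples below use the freedom, allowed in [5], to choose the sampling distributions and the ES step sizes arbitrarily. All offspring directions have norms in $[1/2,4]$, the initial step size is $1$, and each unsuccessful iteration halves the step size.

### A.1 Case where the step-length condition fails

Take $\Omega_{\rm nr}=\mathbb R^2$, $g\equiv0$, $f(\xi_1,\xi_2)=\sin\xi_1$, $x_0=0$ and $\rho(\sigma)=\sigma^2$. Let $\lambda=\mu=2$, with equal weights. Choose unit vectors $u_k$ that accumulate at every point of the unit circle, and a vector $p$ of norm $2$. Use the offspring directions $\sigma_ku_k\pm p$, so that $a_k=\sigma_ku_k$.

If $x_k=0$, then $|f(z_k)-f(x_k)|\le\sigma_k^2=\rho(\sigma_k)$, and both tests fail. Hence every iteration is an unsuccessful Main iteration at $0$. Both $R$ and $T(0)$ are the whole unit circle, yet $f^\circ(0;(-1,0))=-1$. So the second half of (4) cannot be dropped from Theorem 3.2 or from [5, Theorem 4.5].

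### A.2 Case where Restoration is entered infinitely often

Take $\Omega_{\rm nr}=\mathbb R$, $x_0=2$, $\lambda=\mu=1$, $\bar\delta=1$, $C=2$, $\rho(\sigma)=\sigma^2/10$, and

$$
g(x)=\max(x,0),\qquad f(x)=\min\{|x+1|,\ 3|x-2|-3\}.
$$

Let each success reset the step size to $1$. We have $M(2)=-1$, $M(0)=1$, and $f(x)=x+1$ on $[-1,1/2]$. The following cycle can repeat forever.

| Phase | $x_k$ | $\sigma_k$ | $z_k$ | Outcome |
|---|---|---|---|---|
| Main | 2 | 1 | 0 | entry |
| Restoration | 2 | 1 | 0 | success |
| Restoration | 0 | 1 | 2 | exit |
| Main | 0 | 1/2 | 2 | success |

Here $\sigma_k\ge1/2$, so there is no refining subsequence, contrary to [5, Theorem A.2(i)]. The proof given there supposes that the step size is never increased. Under that extra rule, infinitely many exits do force $\sigma_k\to0$.

To see why exits are excluded from the optimality statements, replace the last two rows of the $j$-th cycle by the following steps.

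1. Use $a_k=1/2$ for $j$ iterations. They are unsuccessful and remain in Restoration, since $M(z_k)>M(0)$.
2. Use $a_k=-1$ twice. The first iteration is an exit, and the second is a success in Main.
3. Take $z_k=2$. This is a success and closes the cycle.

At the $j$-th exit, $x_k=0$, $\sigma_k=2^{-j}$ and $a_k=-1$. The exits therefore satisfy (4), and their limit direction $-1$ is the only element of $T(0)$. However, $g^\circ(0;-1)=0$ and $f^\circ(0;-1)=-1$.
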